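# One Prime, Every Shift: Sharp Out-of-Distribution Guarantees for Early-Stopped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that fits its training data is free to behave in many ways once the data distribution changes. To explain why a "priming" feature steers this behavior, Wen et al. (2022) proved that an early-stopped neural tangent model follows the best linear predictor on a test distribution that has the training covariance and independent whitened coordinates. In this paper, we prove such a guarantee for all test distributions at once, including those chosen after training, and for the network itself as well as its tangent model. With dimension $d$, sample size $n$, width $m$ and rescaled training time $\tau$, the worst error of a ReLU network over test distributions with bounded second moments is of order
$$\tau\big(\sqrt{d/n}+\sqrt{K/d}\,\big)+\min\{1,\sqrt{d/m}\},$$
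where $K$ measures dependence among the input coordinates. We prove matching upper and lower bounds over an explicit window of training times. The result allows nonlinear labels and inputs that contain priming features. In the original setting, it improves the error term $d^{-\alpha/3}$, $\alpha<1/4$, to $d^{-1/2}\log d$.

## 1 Introduction

Neural networks are routinely deployed on data unlike their training sets, and the training loss says little about what they will do there. Think of a student who has answered every practice question correctly. One further exam of the usual kind gives some evidence about the rule that the student learned. An examiner who first reads the student's notes, and then writes the questions, obtains much better evidence.

The theory of shortcut learning has an exam of the first kind. Wen et al. (2022) append a coarse estimate of the label, called a priming variable, to the input of a network. They justify this with a theorem: when a linear and a nonlinear hypothesis both fit the training data, an early-stopped tangent model follows the linear one out of distribution (O.O.D.). However, their test distribution must closely resemble the training distribution. Their inputs must also have independent whitened coordinates, which in general fails once a priming variable is appended. Finally, their label residual has conditional mean zero, so the linear hypothesis is already the true regression function.

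In this work, we remove these three restrictions. *Which shifts* does the linear bias survive? It survives every shift with bounded second moments, even one designed by an examiner who knows the trained weights. *At what price?* One fixed shift only requires the width to grow, however slowly. All shifts together require width much larger than the dimension, and the error then grows linearly with training time. We determine this price up to constants.

The earlier proof compares kernel matrices on a test sample, so it needs that sample to concentrate. We work with the weights instead. We show that all hidden neurons move by nearly the same vector, up to sign. This statement does not involve test data, and a network with this property can be evaluated at any input.

## 2 Preliminaries: The Linear Bias

Let $\mathcal P_{in}$ be the training distribution of $(x,y)\in\mathbb R^d\times\mathbb R$, and let $h(x)=x^\top\beta^*$ be its best linear predictor. For a test distribution $Q$, write $\|f\|_Q^2=\mathbb E_Qf(z)^2$ and $M_Q=\mathbb E_Qzz^\top$. We train the first layer of
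$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\sigma(w_r^\top x/\sqrt d)$$
on $n$ samples, by $t$ steps of gradient descent with step size $\lambda$. The result is $f_t$, and the rescaled time is $\tau=\lambda t/d$.

**In-distribution linearity:** Hu et al. (2020) assume $x=\Sigma^{1/2}\bar x$, where $\bar x$ has independent subgaussian coordinates, and $n,m\gtrsim d^{1+\alpha}$ with $\alpha\in(0,1/4)$. They show that $f_t$ is within $d^{-\Omega(\alpha)}$ of a linear model on the training distribution for $\tau\le c\log d$.

**O.O.D. linearity:** Wen et al. (2022) build on the kernel estimate of that paper. They consider the tangent model at $\tau\asymp d^{\alpha/3}$, and test inputs of the same form with the same $\Sigma$. Their main theorem bounds the distance from $h$ on a test sample by $O(d^{-\alpha/3}+\sqrt{d/n})$.

## 3 Main Result: Linearity Under Every Shift

Section 3.1 gives the idea, Section 3.2 states the guarantee, and Section 3.3 applies it to priming.

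### 3.1 Motivation

Write the displacement of neuron $r$ as $v_r\sqrt{d/m}\,u_r$. If all $u_r$ equal one vector $u$, the output at $z$ is $u^\top z$ times an average of activation slopes. This average concentrates at rate $m^{-1/2}$ for one $z$, and at rate $\sqrt{d/m}$ for all $z$ together. Moreover, disagreement among the $u_r$ affects the output on $Q$ by an amount controlled by $M_Q$ alone. The work lies in bounding this disagreement at the correct order.

### 3.2 The Guarantee

Put $\Delta=\sqrt{d/n}+\sqrt{K/d}+(\log m)^{3/2}/\sqrt m$.

**Proposition 3.1.** *Consider a ReLU, leaky ReLU, GELU, SiLU or softplus network, or its tangent model. Suppose that:*

- **[A1]** *The training pair $(x,y)$ is centered and subgaussian, and $x$ has a well-conditioned covariance of trace $d$.*
- **[A2]** *Quadratic forms $x^\top Ax$ fluctuate by at most $O(\sqrt K\|A\|_F)$.*

*Then for $C\log(2+1/\Delta)\le\tau\le c/\Delta$, with high probability:*

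- **[C1]** *The training error is at most $\|y-h\|_{\mathcal P_{in}}+O(\tau\Delta)$.*
- **[C2]** *For all $Q$ simultaneously, $\|f_t-h\|_Q\lesssim\|M_Q\|^{1/2}\big(\tau\Delta+\min\{1,\sqrt{d/m}\}\big)$.*
- **[C3]** *For a $Q$ fixed in advance with $\|M_Q\|\lesssim1$, we have $\|f_t-h\|_Q\lesssim\tau\Delta$.*

Appendix A contains the formal statement, Theorem A.1, and its proof. That theorem has a finer rate in C1 and C3 and also treats general smooth activations. By the triangle inequality, $f_t$ stays far from any competing hypothesis that is far from $h$ on $Q$. This holds even if the competitor generated the labels.

**Remark.** How much is gained in the original setting? There $K=1$, and we take $n,m\gtrsim d^{1+\alpha}$, the range of the kernel estimate used by Wen et al. At their stopping time, Corollary A.2 replaces $d^{-\alpha/3}$ by $d^{-1/2+\alpha/3}$. The exponent thus moves from below $1/12$ to above $5/12$. Stopping at $\tau=C\log d$ gives total error $O(\sqrt{d/n}+d^{-1/2}\log d)$.

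### 3.3 Applying the Guarantee to Priming

Let $x=(x_0,\zeta(x_0))$. Here the raw input $x_0$ has independent subgaussian whitened coordinates, and $\zeta$ is any fixed vector of $K$ priming variables. If A1 holds, then so does A2. To see this, split a symmetric $A$ into its $x_0$ block and a remainder $A'$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) bounds the fluctuation of the block by $O(\|A\|_F)$. The remainder has rank at most $2K$, so its spectral decomposition and A1 give $\|x^\top A'x\|_{L^4}\lesssim\sqrt K\|A\|_F$.

Now take one priming variable with $\|y-\zeta\|_{\mathcal P_{in}}\le\epsilon$. The function $h-\zeta$ is the orthogonal projection of $y-\zeta$ onto linear functions of $x$, so its coefficient vector has norm $O(\epsilon)$. Hence, for all $Q$ at once,
$$\|f_t-\zeta\|_Q\lesssim\|M_Q\|^{1/2}\big(\epsilon+\tau\Delta+\sqrt{d/m}\big).$$
The trained network follows the priming variable under every shift with bounded second moments.

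## 4 Hard Examples

One might hope to improve C2 by requiring the test distribution to match the training mean, covariance and input norm. This does not help.

**Proposition 4.1.** *For ReLU, the bound C2 is attained up to a constant whenever $\tau\Delta$ is small enough and $\tau\le\sqrt d/\log^2d$. It is attained by training and test inputs that are both centered, have covariance $I$, and lie on the sphere of radius $\sqrt d$.*

The formal statement is Theorem B.1. In this range, the logarithmic width term in $\tau\Delta$ is negligible. Each remaining term has its own cause.

**Width.** A test input aligned with the average initial weight activates too many neurons. This costs $\min\{1,\sqrt{d/m}\}$.

**Dependence.** Suppose that the label depends on which of two blocks of $K$ coordinates is active. The network gradually learns this nonlinear feature, which costs $\tau\sqrt{K/d}$.

**Label noise.** The sample correlation between the noise and $xx^\top$ accumulates in the weights. A test distribution aligned with it incurs error $\tau\sqrt{d/n}$. Within the stated range, the error therefore reaches constant order by time $\lambda t\asymp\sqrt{nd}$, even when the regression function is linear.

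## 5 Related Work

**Linear Behavior of Wide Networks.** The closest works are Hu et al. (2020) and Wen et al. (2022), whose model and linear comparison dynamics we adopt. Ghorbani et al. (2021) and Montanari and Zhong (2022) relate tangent models (Jacot et al., 2018) to polynomial regression on the sphere. Their risks are measured on the training distribution, whereas we control all test distributions.

**Extrapolation and Covariate Shift.** Xu et al. (2021) prove that infinitely wide ReLU networks extrapolate an exactly linear target. They need either a specially chosen training set or the limit $n\to\infty$. Tinaz et al. (2026) train both layers of a ReLU network on exactly linear targets with Gaussian inputs. Tripuraneni et al. (2021) and Canatar et al. (2021) compute the risk of random feature and kernel regression under specified shifts. We allow noisy nonlinear labels and identify the worst shift at finite width, sample size and time.

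**Shortcuts in Early Training.** Yang et al. (2024) and LaBonte and Muthukumar (2026) show, in structured data models, that spurious features are learned first. Our guarantee assumes no model of core and spurious features.

**Proof Techniques.** Several ingredients are borrowed. These include Hermite expansions of neural kernels (Daniely et al., 2016), counting changed activation patterns (Du et al., 2019), and tracking the distance to a reference weight matrix (Ji and Telgarsky, 2020).

## 6 Conclusion and Discussion

**Summary:** The linear bias of early-stopped two-layer networks holds under every shift with bounded second moments, and it applies to primed inputs. For ReLU, we determined its worst-case accuracy up to constants.

**Limitation:** We train only the first layer, and we treat the priming function as fixed. The lower bound is a worst case over training distributions and requires $\tau\le\sqrt d/\log^2d$. We do not claim that the rate for a fixed test distribution is optimal.

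## A Theorem Version for Proposition 3.1

### A.1 Theorem Statement

**Data Distribution.** Fix a constant $L\ge1$. The integer $K\ge1$ may grow with $d$. The samples are independent copies of $\hat x=(x,y)$, and $\Sigma=\mathbb Exx^\top$. We assume:

- **A1.** $\mathbb E\hat x=0$, and $\|\theta^\top\hat x\|_{\psi_2}\le L\|\theta\|$ for all $\theta$. Also $\Sigma\succeq I/L$ and $\operatorname{Tr}\Sigma=d$.
- **A2.** $\|x^\top Ax-\operatorname{Tr}(A\Sigma)\|_{L^4}\le L\sqrt K\|A\|_F$ for all matrices $A$.

The residual $\xi=y-h(x)$ satisfies $\mathbb E[\xi x]=0$. Its conditional mean is unrestricted.

**Activation.** Let $g\sim\mathcal N(0,1)$ and $\bar s=\mathbb E\sigma'(g)$. We assume that $\sigma$ is an indefinite integral of $\sigma'$, with $|\sigma'|\le L$ and $|\bar s|\ge1/L$. We also assume that it is of one of two types:

- *Rectifier:* $\sigma'$ has total variation at most $L$, and $\sigma'(a)+\sigma'(-a)=2\bar s$ for almost all $a$.
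- *Smooth:* $\sigma'$ is $L$-Lipschitz.

The activations in Proposition 3.1 are rectifiers. Define
$$\rho(z)=\|z\|/\sqrt d,\qquad \gamma(z)=\mathbb E\sigma'(\rho(z)g)/\bar s,\qquad h_\sigma=\gamma h.$$
For rectifiers, $h_\sigma=h$ everywhere. In general, the two agree on the sphere of radius $\sqrt d$.

**Model.** The width $m$ is even. The initial weights $w_1,\dots,w_{m/2}$ are independent $\mathcal N(0,I)$ vectors. We set $w_{r+m/2}=w_r$ and $v_{r+m/2}=-v_r\in\{\pm1\}$. From now on, $W=(w_r)$ denotes the initial weights. Gradient descent on $\frac1{2n}\sum_i(f(x_i)-y_i)^2$ is run either on the network or on its linearization at $W$, the tangent model.

**Conventions.** We write $\mathbb E_n$ and $\|\cdot\|_n$ for the training average and its $L^2$ norm. The symbol $\mathbb E_{in}$ averages over a fresh training example, and $\mathbb E_W$ averages over the initialization. "With high probability" means with any prescribed constant probability below one. Implied constants depend only on this probability and on $L$. Moment bounds thus give high-probability bounds by Markov's inequality, which we use a bounded number of times without comment. Set
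$$\delta=\sqrt{d/n},\quad\kappa=\sqrt{K/d},\quad\mu=\frac{(\log m)^{3/2}}{\sqrt m},\quad\Delta=\delta+\kappa+\mu,\quad\omega=\delta^2+\kappa^2+\mu.$$

### A.2 The Main Theorem

**Theorem A.1.** *There are constants $c_0,C_0>0$ with the following property. Let $\eta=\lambda/d\le c_0$, and let $\tau=\eta t$ satisfy*
$$C_0\log(2+1/\Delta)\le\tau\le c_0/\Delta.$$
*Define*
$$\mathcal E=\tau\Delta+\min\{1,\sqrt{d/m}\},\qquad\mathcal R=\delta\sqrt{1+\tau^3\omega}+\tau(\kappa+\mu).$$
*Then, for both models, the following hold with high probability.*

- **C1.** $\|f_t-y\|_n\le\|y-h\|_{\mathcal P_{in}}+O(\mathcal R)$.
- **C2.** *If $\sigma'$ has total variation at most $L$, then $\|f_t-h_\sigma\|_Q\lesssim\|M_Q\|^{1/2}\mathcal E$ simultaneously for all $Q$.*
- **C3.** *Let $Q$ be independent of the sample and of $W$, with $\|M_Q\|\le L$. If $\sigma$ is not a rectifier, assume also that $\mathbb E_Q[h^4+\rho^4]\le L$. Then $\|f_t-h_\sigma\|_Q\lesssim\mathcal R$.*

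The hypotheses force $\tau\ge1$ and $\Delta\le c_0$. Hence $\Delta^2\lesssim\omega\le\Delta$, $\tau\omega\le c_0$, and $\Delta\le\mathcal R\lesssim\tau\Delta$.

**Corollary A.2.** *Assume A1. Let the training and test inputs both have the form $\Sigma^{1/2}\bar x$, where $\bar x$ has independent standardized $O(1)$-subgaussian coordinates. Fix $\alpha\in(0,1/4)$, let $d$ be large, and let $n,m\gtrsim d^{1+\alpha}$. Let $Q$ be the test distribution or the empirical distribution of $n$ test samples. For $C\log d\le\tau\lesssim d^{\alpha/3}$, with high probability,*
$$\|f_t-h\|_Q\lesssim\sqrt{d/n}+\tau/\sqrt d.$$

*Proof.* By Hanson–Wright, both distributions satisfy A2 with $K=1$. We have $\mu\lesssim d^{-1/2}$, $\tau\Delta\lesssim d^{-\alpha/6}$ and $\tau^3\omega\lesssim1$, so $\mathcal R\lesssim\delta+\tau/\sqrt d$. The conditions of C3 hold with high probability, by F1 below and Markov's inequality. Finally, (3) below, applied to the test distribution, gives $\|h_\sigma-h\|_Q\lesssim d^{-1/2}$. ∎

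### A.3 Proof

**Coordinates.** Write the trained weights as $w_r+v_r\sqrt{d/m}\,u_r$. Let $U=(u_r)$, with inner product $\langle U,U'\rangle=\frac1m\sum_ru_r^\top u_r'$. Define
$$g_r(x)=w_r^\top x/\sqrt d,\qquad s_r(x)=\sigma'(g_r(x)),\qquad s_r^U(x)=\sigma'\big(g_r(x)+v_ru_r^\top x/\sqrt m\big).$$
For the tangent model, set $s^U_r=s_r$ instead. The Jacobian and its adjoint with respect to $\|\cdot\|_n$ are
$$(J_UU')(x)=\frac1m\sum_rs_r^U(x)\,x^\top u_r',\qquad J_U^*a=\big(\mathbb E_n[a\,s_r^Ux]\big)_r.$$
Let $f_U$ be the model with parameter $U$. It vanishes at $U=0$, and training reads
$$U_0=0,\qquad U_{k+1}=U_k+\eta J_{U_k}^*(y-f_{U_k}).\tag{1}$$
We have $f_U-f_{U'}=\bar J(U-U')$, where $\bar J$ is the average of the Jacobian over the segment from $U'$ to $U$. By Cauchy–Schwarz, for every $Q$,
$$\|f_U-f_{U'}\|_Q\le L\|M_Q\|^{1/2}\|U-U'\|.\tag{2}$$

**Standard facts.** We use two concentration results.

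- **F1.** For a fixed function $p(\hat x)$ with $|p|\lesssim1$, and $n\ge d$, we have $\mathbb E\|(\mathbb E_n-\mathbb E_{in})[p\,\hat x\hat x^\top]\|^2\lesssim d/n$. This is Bernstein's inequality on a net, as in Vershynin (2018, Theorem 4.6.1).
- **F2.** For $N$ i.i.d. points in $\mathbb R^d$, the largest difference between the empirical and true measure of a half-space has expectation $O(\sqrt{d/N})$ (Vershynin, 2018, Theorem 8.3.23).

Let $c_j(\rho)$ be the $j$th orthonormal Hermite coefficient of $g\mapsto\sigma'(\rho g)$. Then $\sum_jc_j(\rho)^2\le L^2$ and
$$\mathbb E_W[s_r(x)s_r(x')]=\sum_{j\ge0}c_j(\rho(x))\,c_j(\rho(x'))\cos(x,x')^j.$$
Differentiating the Gaussian density shows that the coefficients with $j=0,1$ are $O(1)$-Lipschitz in $\rho\in[1/2,2]$. Let $\mathcal G=\{1/2\le\rho(x)\le2\}$. This Lipschitz bound and A2 with $A=I$ give
$$|\gamma-1|\lesssim\min\{1,|\rho-1|\},\qquad\|\rho-1\|_{L^4}\lesssim\kappa,\qquad\mathbb P(\mathcal G^c)\lesssim\kappa^4.\tag{3}$$

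**Linear training.** Let $\beta_0=0$, $\ell_k(x)=\beta_k^\top x$, and $\beta_{k+1}=\beta_k+\eta\bar s^2\mathbb E_n[(y-\ell_k)x]$. Then
$$\beta_{k+1}-\beta^*=(I-\eta\bar s^2\mathbb E_nxx^\top)(\beta_k-\beta^*)+\eta\bar s^2\mathbb E_n[\xi x].$$
By A1, $\|\beta^*\|\lesssim1$. By F1, all eigenvalues of $\mathbb E_nxx^\top$ are of order one and $\|\mathbb E_n[\xi x]\|\lesssim\delta$. Therefore
$$\|\beta_k-\beta^*\|\lesssim e^{-c\eta k}+\delta,\qquad\sum_{k<t}\eta\|\beta_k-\beta^*\|\lesssim1,\qquad\|\beta_t-\beta^*\|\lesssim\Delta.\tag{4}$$
Define the common displacement $V(\beta)=(\beta/\bar s,\dots,\beta/\bar s)$. Put $V_k=V(\beta_k)$ and $V^*=V(\beta^*)$. Define also the sampling noise
$$\Xi=\big((\mathbb E_n-\mathbb E_{in})[(s_r-\bar s)\xi x]\big)_r.$$
By F1, $\|\Xi\|\lesssim\delta$.

*Proof of Theorem A.1.* We use three lemmas. Lemma A.3 evaluates $f_{V^*}$. Lemma A.4 shows that $U_t=V^*+\tau\Xi+O(\mathcal R)$. Lemma A.5 shows that $\tau\Xi$ has little effect on the training set or on a fixed test distribution.

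For C2, Lemma A.4 gives $\|U_t-V^*\|\lesssim\tau\Delta$. Now apply (2) and Lemma A.3(a).

For C3, use (2) to replace $U_t$ by $V^*+\tau\Xi$, at cost $O(\mathcal R)$. Then apply Lemmas A.5(b) and A.3(b), noting that $\tau\delta\sqrt\omega\le\mathcal R$.

For C1, the same argument with Lemmas A.5(a) and A.3(c) gives $\|f_t-h\|_n\lesssim\mathcal R$. Chebyshev's inequality for $\mathbb E_n\xi^2$ gives $\|\xi\|_n\le\|\xi\|_{\mathcal P_{in}}+O(n^{-1/4})$, and $n^{-1/4}\le\sqrt{\delta\kappa}\le\mathcal R$. ∎

The lemmas rest on Propositions A.6–A.8, which are proved last. Let $\varphi(q)=q\log(e/q)$ for $q\in[0,1]$, and $\varphi(q)=1$ for $q>1$. This function is nondecreasing and concave, with $\varphi(0)=0$. It is therefore subadditive, and
$$\varphi(bq)\le b\varphi(q)\quad(b\ge1),\qquad\varphi(q)\le a+q\log(1/a)\quad(0<a\le1).\tag{5}$$

**Lemma A.3 (Networks with a common displacement).** *With high probability:*

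*(a) If $\sigma'$ has total variation at most $L$, then $|f_{V^*}(z)-h_\sigma(z)|\lesssim\min\{1,\sqrt{d/m}\}|h(z)|$ for all $z$.*

*(b) If $Q$ is independent of $W$ and satisfies the moment conditions of C3, then $\|f_{V^*}-h_\sigma\|_Q\lesssim m^{-1/2}$.*

*(c) We have $\|f_{V^*}-h\|_n\lesssim\mathcal R$, and $e_k=f_{V_k}-\ell_k$ satisfies $\sum_{k<t}\eta\|e_k\|_n^2\lesssim\mathcal R^2$.*

*Proof.* Let $\vartheta$ be uniform on $[-1,1]$. Pairing neurons $r$ and $r+m/2$ gives
$$f_{V(\beta)}(z)=\frac{\beta^\top z}{\bar s}\cdot\frac2m\sum_{r\le m/2}\mathbb E_\vartheta\,\sigma'(g_r(z)+\vartheta b).\tag{6}$$
Here $b=\beta^\top z/(\bar s\sqrt m)$ for the network, and $b=0$ for the tangent model.

(a) The function $\sigma'$ is a constant plus a signed mixture of indicators of half-lines, with total weight at most $L$. By F2, the average in (6) is within $O(\sqrt{d/m})$ of its mean, uniformly in $z$ and $b$. The shift $\vartheta b$ changes the law of $g_r(z)$ by at most $|b|\sqrt d/\|z\|\lesssim\sqrt{d/m}$ in total variation. This gives the bound $O(\sqrt{d/m}\,|h(z)|)$. The bound $O(|h(z)|)$ follows from $|\sigma'|\le L$.

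(b) The variance of (6) over $W$ is $O((\beta^\top z)^2/m)$. For a rectifier, its mean is exactly $\beta^\top z$, because $g_r(z)+\vartheta b$ has a symmetric density when $z\ne0$. For smooth $\sigma$, its mean is
$$\gamma(z)\beta^\top z+O\big(|\beta^\top z|\min\{1,|\beta^\top z|/\sqrt m\}\big).$$
Integrate the resulting mean squared error over $Q$.

(c) Define
$$p_\beta=\min\Big\{1,\ (\rho-1)^2+\frac{1+(\beta^\top x)^2}m\Big\},\qquad\Gamma(\beta)=\mathbb E_n[p_\beta(\beta^\top x)^2].$$
The computation in (b), together with (3), gives $\mathbb E_W\|f_{V(\beta)}-\beta^\top x\|_n^2\lesssim\Gamma(\beta)$. By A1 and (3), $\Gamma(\beta^*)\lesssim\kappa^2+1/m$, which proves the first claim.

Uniformly over $\|\beta\|\lesssim1$, we have $\mathbb E_np_\beta\lesssim\kappa^2+1/m$. Apply Proposition A.6 and (5) with $a=\Delta^2$, and use $\log(1/\Delta)\lesssim\tau$. This gives
$$\Gamma(\beta)\lesssim\|\beta\|^2\big(\Delta^2+\tau(\kappa^2+1/m)\big)\lesssim\|\beta\|^2\mathcal R^2.$$
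Finally, $\Gamma(\beta_k)\le16\,\Gamma(\beta^*)+16\,\Gamma(\beta_k-\beta^*)$. By (4), $\sum_{k<t}\eta\Gamma(\beta_k)\lesssim\mathcal R^2$. The $\beta_k$ do not depend on $W$, so the second claim follows. ∎

**Lemma A.4 (Trajectory of the weights).** *With high probability, $\|U_t-V^*-\tau\Xi\|\lesssim\mathcal R$ and $\max_{k\le t}\|U_k\|\lesssim1$. Moreover, $q_k=f_{U_k}-\ell_k$ satisfies $\sum_{k<t}\eta\|q_k\|_n^2\lesssim\mathcal R^2$.*

*Proof.* **Step One: the recursion.** For $\theta\in\mathbb R^{d+1}$, let
$$T\theta=\big(\mathbb E_n[(s_r-\bar s)x\hat x^\top]\theta\big)_r,$$
and define $\bar T$ in the same way with $\mathbb E_{in}$. Put $\theta_k=(-\beta_k,1)$ and $\theta_*=(-\beta^*,1)$. Then $T\theta_*=\Xi+\bar T\theta_*$. Write $J_k=J_{U_k}$ and $D_k=U_k-V_k$. Subtracting the linear recursion from (1) gives
$$D_{k+1}=D_k+\eta(T\theta_*+H_k)-\eta J_k^*q_k,\tag{7}$$
where
$$H_k=T(\theta_k-\theta_*)+(J_k-J_0)^*(\theta_k^\top\hat x).$$

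By F1, applied conditionally on $W$, we have $\|T-\bar T\|\lesssim\delta$. The operator $\bar T$ depends only on $W$, while $\theta_k$ depends only on the sample. Proposition A.8 and (4) therefore give
$$\|\bar T\theta_*\|\lesssim\kappa,\qquad\sum_{k<t}\eta\|\bar T(\theta_k-\theta_*)\|\lesssim\kappa.$$

By (4), there is a constant $B\ge1+\max_k\|V_k\|$. We prove $\|U_j\|\le B$ by induction on $j\le t$. Suppose that it holds for all $k<j$. Then the bounds above and Proposition A.7 give
$$\sum_{k<j}\eta\|H_k\|\lesssim\Delta+\tau\omega.\tag{8}$$

**Step Two: the energy inequality.** Let $R_k=D_k-\eta k\Xi$ and $H_k'=H_k+\bar T\theta_*$. Then
$$R_{k+1}=R_k-\eta J_k^*q_k+\eta H_k',\qquad\sum_{k<j}\eta\|H_k'\|\lesssim\Delta+\tau\omega+\tau\kappa\lesssim\mathcal R.$$
Let $\bar J_k$ be the average Jacobian between $V_k$ and $U_k$, so that $q_k=\bar J_kD_k+e_k$. Set
$$b_k=q_k-J_kR_k=(\bar J_k-J_k)R_k+\eta k\bar J_k\Xi+e_k.$$
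By Proposition A.7 and Lemma A.5(a),
$$\|b_k\|_n\lesssim\sqrt\omega\,\|R_k\|+\tau\delta\sqrt\omega+\|e_k\|_n.$$
Since $\|J_k\|\lesssim1$, we have $\eta\|J_k\|^2\le1/2$ for small $c_0$. Expanding the square and substituting $J_kR_k=q_k-b_k$ gives
$$\|R_k-\eta J_k^*q_k\|^2\le\|R_k\|^2-\tfrac\eta2\|q_k\|_n^2+\eta\|b_k\|_n^2.$$
The left side equals $\|R_{k+1}-\eta H_k'\|^2$, which is at least $\|R_{k+1}\|^2-2\eta\|H_k'\|\|R_{k+1}\|$.

**Step Three: closing the induction.** Let $R^\star=\max_{i\le j}\|R_i\|$. Sum the inequality of Step Two, using Lemma A.3(c) and $\tau^3\delta^2\omega\le\mathcal R^2$. For every $i\le j$,
$$\|R_i\|^2+\tfrac12\sum_{k<i}\eta\|q_k\|_n^2\le C\big(\tau\omega(R^\star)^2+\mathcal R^2+R^\star\mathcal R\big).$$
The constant $C$ does not depend on $c_0$, and $\tau\omega\le c_0$. For small $c_0$, it follows that $R^\star\lesssim\mathcal R$ and $\sum_{k<j}\eta\|q_k\|_n^2\lesssim\mathcal R^2$. Then $\|D_j\|\lesssim\tau\Delta\le c_0$, so $\|D_j\|\le1$ for small $c_0$. This closes the induction. Finally, $\|V_t-V^*\|\lesssim\Delta\le\mathcal R$ by (4). ∎

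**Lemma A.5 (Effect of the sampling noise).** *Fix a constant $B$. With high probability:*

*(a) $\|J_U\Xi\|_n\lesssim\delta\sqrt\omega$ for all $\|U\|\le B$.*

*(b) For $Q$ as in C3, $\|f_{V^*+\tau\Xi}-f_{V^*}\|_Q\lesssim\tau\delta\sqrt\omega$.*

*Proof.* Fix $z\ne0$, and let $N(z,x)=\frac1m\sum_rs_r(z)(s_r(x)-\bar s)$. Then
$$(J_0\Xi)(z)=(\mathbb E_n-\mathbb E_{in})[\xi\,(z^\top x)N(z,x)].$$
The variance of $N$ over $W$ is $O(1/m)$. The Hermite expansion gives $|\mathbb E_WN|\lesssim|\gamma(x)-1|+|\cos(z,x)|$. By A1 and (3), this has $L^4$ norm $O(\kappa)$ in $x$. Hence
$$\mathbb E\,(J_0\Xi)(z)^2\le\frac1n\mathbb E[\xi^2(z^\top x)^2N^2]\lesssim\frac{\omega\|z\|^2}n.\tag{9}$$

(a) Take $z=x_1$. The argument for (9) applies to the summands $i\ge2$, and gives $O(\omega\delta^2)$. The summand $i=1$ contributes a second moment $O(d^2/n^2)=O(\omega\delta^2)$. Thus $\|J_0\Xi\|_n\lesssim\delta\sqrt\omega$. Proposition A.7 extends this to $J_U$.

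(b) By (9), $\|J_0\Xi\|_Q\lesssim\delta\sqrt\omega$. This settles the tangent model. For the network, define
$$X_r=\Xi_r^\top z,\qquad b_r=\frac{|h(z)/\bar s|+\tau|X_r|}{\sqrt m},\qquad p_r=\sup_{|a|\le b_r}|\sigma'(g_r(z)+a)-s_r(z)|.$$
Then
$$|f_{V^*+\tau\Xi}(z)-f_{V^*}(z)-\tau(J_0\Xi)(z)|^2\le\frac{\tau^2}m\sum_rp_r^2X_r^2.$$
Given $W$, the variable $X_r$ is an average of $n$ independent centered terms, each with $L^4$ norm $O(\|z\|)$. So, conditionally on $W$,
$$\|X_r\|_{L^4}\lesssim\frac{\|z\|}{\sqrt n},\qquad\|b_r\|_{L^4}\lesssim\bar b:=\frac{|h(z)|+\tau\delta\rho(z)}{\sqrt m}.$$

For smooth $\sigma$, we have $p_r^2\lesssim b_r$. Hence $\mathbb E[p_r^2X_r^2]\lesssim\delta^2\,\bar b\,\rho(z)^2$.

For a rectifier, there is a measure $\nu$ of mass $O(1)$ with $|\sigma'(a)-\sigma'(a')|\le\nu([a,a'])$ for $a\le a'$. Thus
$$p_r^2\lesssim\int\min\{1,b_r^2/(g_r(z)-a)^2\}\,\nu(da).$$
Multiply by $X_r^2$ and average over the sample. Up to constants, this replaces $X_r^2$ by $\|z\|^2/n$ and $b_r$ by $\bar b$. Then average over $g_r(z)$, whose density is at most $1/\rho(z)$. We obtain $\mathbb E[p_r^2X_r^2]\lesssim\delta^2\,\bar b\,\rho(z)$.

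In both cases, the moment conditions on $Q$ and $\tau\delta\le1$ bound the integral over $Q$ by $O(\delta^2/\sqrt m)=O(\delta^2\omega)$. ∎

**Proposition A.6 (Weighted covariances).** *With high probability, simultaneously for all weights $p\in[0,1]^n$,*
$$\|\mathbb E_n[p\,\hat x\hat x^\top]\|\lesssim\delta^2+\varphi(\mathbb E_np).$$

*Proof.* For a set $S$ of $j$ indices and a unit vector $\theta$, A1 gives $\mathbb E\exp\big(\sum_{i\in S}(\theta^\top\hat x_i)^2/L^2\big)\le2^j$. Take a union bound over a $1/4$-net of size $9^{d+1}$, over the at most $(en/j)^j$ sets, and over $j$. This gives
$$\Big\|\sum_{i\in S}\hat x_i\hat x_i^\top\Big\|\lesssim d+j\log(en/j)$$
for all $S$, which is the claim for indicator weights. For general weights, write $p=\int_0^1\mathbf 1\{p>a\}\,da$ and apply Jensen's inequality. ∎

**Proposition A.7 (Stability of the slopes).** *Fix a constant $B$. With high probability, for all $\|U\|\le B$ and all $\theta$,*
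$$\|J_U-J_0\|\lesssim\sqrt\omega,\qquad\|(J_U-J_0)^*(\theta^\top\hat x)\|\lesssim\omega\|\theta\|.$$

*Proof.* Let $p_r=|s_r^U-s_r|$ and $Z_r=\|\mathbb E_n[p_r\hat x\hat x^\top]\|\lesssim1$. The $r$th block of $(J_U-J_0)^*a$ has norm $O(\sqrt{Z_r}\|a\|_n)$. When $a=\theta^\top\hat x$, its norm is at most $Z_r\|\theta\|$. It therefore suffices to prove
$$Z_r\lesssim(1+\|u_r\|)\,\omega\tag{10}$$
for all but a fraction $O(\omega^2)$ of the neurons.

For smooth $\sigma$, we have $\mathbb E_np_r\lesssim\|u_r\|/\sqrt m$, and (10) follows from Proposition A.6 and (5). Now let $\sigma$ be a rectifier, with $\nu$ as in the proof of Lemma A.5.

**Step One.** Let $q=\lceil10\log d\rceil$, and define
$$Y_b(x)=\mathbf 1_{\mathcal G}(x)\,\nu([g_r(x)-b,g_r(x)+b]),\qquad F_r(b)=\mathbb E_nY_b.$$
With independent uniform indices $I_1,\dots,I_q$, we have $\mathbb EF_r(b)^q=\mathbb E\prod_{j\le q}Y_b(x_{I_j})$.

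Reveal the triples $(I_j,x_{I_j},g_r(x_{I_j}))$ in order. The index $I_j$ repeats an earlier one with probability at most $q/n$. Otherwise $x_{I_j}$ is a fresh sample. Its projection onto the span of the earlier inputs has sixth moment $O(q^3)$. So this projection is longer than $\sqrt d/4$ with probability $O(q^3/d^3)=O(d^{-2})$.

If neither event occurs and $x_{I_j}\in\mathcal G$, then $g_r(x_{I_j})$ is conditionally Gaussian with variance at least $1/16$. The factor $Y_b(x_{I_j})$ then has conditional mean $O(b)$. Consequently,
$$\mathbb EF_r(b)^q\le\big(C(b+q/n+d^{-2})\big)^q.$$
Apply Markov's inequality at the dyadic values $b\in[d^{-2},1]$, and use that $F_r$ is monotone and bounded. With probability $1-O(d^{-9})$,
$$F_r(b)\lesssim b+q/n+d^{-2}\quad\text{for all }b\ge0.$$
With high probability, this fails for only a fraction $O(d^{-9})=O(\omega^2)$ of the neurons. We discard those neurons.

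**Step Two.** Let $S=\{i:|u_r^\top x_i|>C_1\sqrt{\log m}\,\|u_r\|\}$ and $a=|S|/n$. Proposition A.6 and (5) give
$$C_1^2\,a\log m\le\|\mathbb E_n[\mathbf 1_S\hat x\hat x^\top]\|\le C(\delta^2+1/m+a\log m).$$
With $C_1^2=2C$, the middle term is at most $2C(\delta^2+1/m)\lesssim\omega$.

Outside $S$, the preactivation moves by at most $C_1\|u_r\|\sqrt{(\log m)/m}$. By Step One, (3), and $d^{-2}\le\kappa^4$,
$$\mathbb E_n[p_r\mathbf 1_{S^c}]\lesssim\kappa^4+q/n+\|u_r\|\sqrt{(\log m)/m}.$$
Apply Proposition A.6 to these weights. We have $\varphi(\kappa^4)\lesssim\kappa^2$ and $\varphi(\sqrt{(\log m)/m})\lesssim\mu$. Also $\varphi(q/n)\le1/d+(q\log d)/n\lesssim\omega$. Together with (5), these give (10). ∎

**Proposition A.8 (Population drift).** *For every fixed $\theta$,*
$$\mathbb E_W\big\|\mathbb E_{in}[(s_r-\bar s)(\theta^\top\hat x)x]\big\|^2\lesssim\kappa^2\|\theta\|^2.$$

*Proof.* Let $\|\theta\|=1$ and $a=\theta^\top\hat x$. By duality, A1 and A2 give, for any square-integrable scalar $b$,
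$$\|\mathbb E[bx]\|^2\lesssim\mathbb Eb^2,\qquad\|\mathbb E[b\,xx^\top]\|_F^2\lesssim K\,\mathbb Eb^2+d\,(\mathbb Eb)^2.\tag{11}$$
By the first bound and (3), the part of the expectation over $\mathcal G^c$ has squared norm $O(\kappa^2)$.

For the part over $\mathcal G$, set $b_0=a\mathbf 1_{\mathcal G}\,\bar s(\gamma-1)$, and $b_j=a\mathbf 1_{\mathcal G}\,c_j(\rho)/\rho^j$ for $j\ge1$. Let primes denote an independent copy. By the Hermite expansion, the mean squared norm of this part is $\sum_{j\ge0}S_j$, where
$$S_j=d^{-j}\,\mathbb E[b_jb_j'(x^\top x')^{j+1}]=d^{-j}\|\mathbb E[b_jx^{\otimes(j+1)}]\|_F^2.$$

For $j=0$, (11) and (3) give $S_0\lesssim\mathbb Eb_0^2\lesssim\kappa^2$.

For $j=1$, we use $\mathbb Ea=0$ and (3) to get
$$|\mathbb Eb_1|=\big|\mathbb E\big[a\big(\mathbf 1_{\mathcal G}c_1(\rho)/\rho-c_1(1)\big)\big]\big|\lesssim\kappa.$$
Then (11) gives $S_1\lesssim\kappa^2$.

For $j=2$, apply (11) to $b_2$ times each coordinate of $x$, and sum. This gives
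$$S_2\lesssim d^{-2}\big(K\,\mathbb E[b_2^2\|x\|^2]+d\,\|\mathbb E[b_2x]\|^2\big)\lesssim\kappa^2.$$

For the remaining terms, use $\sum_jc_j(\rho)^2\le L^2$ and $|\cos(x,x')|\le1$. Since A1 gives $\mathbb E(x^\top x')^8\lesssim d^4$,
$$\sum_{j\ge3}S_j\lesssim d^{-3}\,\mathbb E[|aa'|(x^\top x')^4]\lesssim1/d\le\kappa^2.\qquad∎$$

## B Theorem Version for Proposition 4.1

### B.1 Theorem Statement

**Theorem B.1.** *There are absolute constants $L,c_*>0$ with the following property. Let $\sigma$ be ReLU, and consider either model. Let $d,n,m,K,\eta,\tau$ satisfy the conditions of Theorem A.1, together with $\tau\Delta\le c_*$ and $\tau\le\sqrt d/\log^2d$.*

*Then there is a training distribution satisfying A1 and A2, with $\Sigma=I$, $\|x\|=\sqrt d$ and $|y|\le2$, for which the following holds with probability at least $0.9$. Some centered distribution $Q$ on the sphere of radius $\sqrt d$, with covariance $I$, satisfies*
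$$\|f_t-h\|_Q\gtrsim\mathcal E\asymp\tau\big(\sqrt{d/n}+\sqrt{K/d}\,\big)+\min\{1,\sqrt{d/m}\}.$$

### B.2 Proof

Throughout, $o(1)$ denotes a quantity that tends to zero uniformly as $\tau\Delta\to0$. In this limit, $d$, $m$, $n/d$, $d/K$ and $\tau$ all tend to infinity.

**The two training distributions.** Let $\xi,\iota_1,\dots,\iota_d$ be independent uniform signs. In the *cube distribution*, $x=(\iota_1,\dots,\iota_d)$. In the *block distribution*, the first $K$ coordinates of this vector are multiplied by $\sqrt{1+\xi}$, and the next $K$ by $\sqrt{1-\xi}$. In both, $y=\iota_d+\xi$.

Both distributions satisfy A1, with $\Sigma=I$ and $\|x\|^2=d$. The vector $\beta^*$ is the last coordinate vector, and the residual is $\xi$. For A2, the diagonal of $A$ contributes at most $\sqrt{2K}\|A\|_F$ to $x^\top Ax-\operatorname{Tr}A$. The off-diagonal part has $L^4$ norm $O(\|A\|_F)$, by Hanson–Wright conditionally on $\xi$.

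*Proof of Theorem B.1.* It suffices to find a distribution $Q_0$ with $M_{Q_0}\preceq2I$ and $\|f_t-h\|_{Q_0}\gtrsim\mathcal E$. Indeed, take one quarter of the sum of $Q_0$ and its reflection through the origin. Add symmetric pairs of atoms along the eigenvectors of $I-M_{Q_0}/2$, so that the second moment becomes $I$. Then move each $z\neq0$ to $\sqrt d\,z/\|z\|$ and multiply all masses by $\|z\|^2/d$. The result is a symmetric probability measure $Q$ on the sphere with covariance $I$. Since $f_t-h$ is positively homogeneous, $\|f_t-h\|_Q\ge\frac12\|f_t-h\|_{Q_0}$.

Let $\Lambda=\min\{1,\sqrt{d/m}\}$. If $m\ge d^2$, then $\mu=o(\kappa)$. If $m<d^2$, then $\tau\mu\lesssim\sqrt{d/m}/\sqrt{\log d}$ and $\tau\mu=o(1)$, so $\tau\mu=o(\Lambda)$. In both cases,
$$\tau\mu=o(\tau\kappa+\Lambda).\tag{12}$$
This gives the stated order of $\mathcal E$. Let $C_2$ be a large absolute constant.

Suppose first that $\Lambda\ge C_2\tau(\delta+\kappa)$. Use the cube distribution, and let $Q_0$ be the point mass at the unit vector $z$ of Lemma B.2. By (2), Lemma A.4 and (12),
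$$|f_t(z)-f_{V^*}(z)|\le C\tau\Delta\le(C/C_2+o(1))\Lambda.$$
For large $C_2$, this gives $|f_t(z)-h(z)|\gtrsim\Lambda\asymp\mathcal E$.

Otherwise, we have $d/m=o(1)$, $\mu=o(\delta+\kappa)$ and $\mathcal E\asymp\tau\Delta$. Lemma B.3 then supplies $Q_0$. ∎

**Lemma B.2 (The cost of width).** *With high probability, some unit vector $z$ satisfies $f_{V^*}(z)-h(z)\gtrsim\min\{1,\sqrt{d/m}\}$.*

*Proof.* Let $w_r^\perp$ be the component of $w_r$ orthogonal to $\beta^*$, and let $\bar w$ be its average over $r\le m/2$. Put $u=\bar w/\|\bar w\|$ and $z=(\beta^*+u)/\sqrt2$.

Draw an independent $g_0\sim\mathcal N(0,2/m)$. The residuals $w_r^\perp-\bar w$ are independent of $\bar w$. Hence the numbers $(w_r^\perp-\bar w)^\top u+g_0$, for $r\le m/2$, are independent standard normals. It follows that $w_r^\top z=\tilde g_r+a$, where the $\tilde g_r$ are independent standard normals and $a=(\|\bar w\|-g_0)/\sqrt2$. With probability $1-o(1)$, we have $a\asymp\sqrt{d/m}$.

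Now use (6), with $\bar s=1/2$, $h(z)=1/\sqrt2$ and $b':=b\sqrt d\le\sqrt{2d/m}$. Apply F2 in dimension one to the $\tilde g_r$. This gives
$$f_{V^*}(z)-h(z)=\sqrt2\;\mathbb P_{g,\vartheta}(-a\le g+\vartheta b'\le0)+O(m^{-1/2}).$$
The variable $g+\vartheta b'$ is symmetric and unimodal, with variance at most $1+b'^2$. So the probability is at least a constant times $\min\{1,a/(1+b')\}\asymp\min\{1,\sqrt{d/m}\}$. This dominates the error $O(m^{-1/2})$. ∎

**Lemma B.3 (The cost of training time).** *Suppose that $d/m=o(1)$ and $\mu=o(\delta+\kappa)$. Use the block distribution if $\kappa\ge\delta$, and the cube distribution otherwise. With high probability, some $Q_0=\mathcal N(0,S)$ with $S\preceq2I$ satisfies $\|f_t-h\|_{Q_0}\gtrsim\tau\Delta$.*

*Proof.* The hypotheses give $\omega=o(\Delta)$ and $m^{-1/2}=o(\Delta)$.

**Step One: linearizing the test error.** Let $U$ lie on the segment from $V^*$ to $U_t$, and let $z\ne0$. If $s_r^U(z)\ne s_r(z)$, then $|w_r^\top z|/\|z\|\le\sqrt{d/m}\,\|u_r\|$. So either $\|u_r\|\ge(m/d)^{1/4}$, or $w_r$ lies in a slab of half-width $(d/m)^{1/4}$. By $\|U\|\lesssim1$ and F2, the fraction of such neurons is $o(1)$, uniformly in $z$ and $U$. Cauchy–Schwarz gives
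$$\|f_t-f_{V^*}-J_0(U_t-V^*)\|_{Q_0}=o(\tau\Delta).$$
Now let $S$ be independent of $W$. Lemma A.3(b) and $\|V_t-V^*\|\lesssim\Delta=o(\tau\Delta)$ give
$$\mathbb E_{Q_0}[f_t-h]=\langle\Psi^S,D_t\rangle+o(\tau\Delta),\qquad\Psi^S_r=\mathbb E_{Q_0}[s_r(z)z]=\frac{Sw_r}{\sqrt{2\pi\,w_r^\top Sw_r}}.\tag{13}$$

**Step Two: evaluating linear functionals of $D_t$.** Let $\Psi=(\psi(w_r))_r$, where the map $\psi$ may depend on the sample. Suppose that
$$\mathbb E_W\psi=0,\qquad\mathbb E_W\|\psi\|^2\le1,\qquad\mathbb E_W(\psi^\top x_i)^2\le1\ \text{ for all }i.$$
Put $\chi(x)=\mathbb E_W[s_r(x)\,\psi(w_r)^\top x]$, and suppose that $\|\chi\|_n\lesssim\Delta$. We claim that
$$\langle\Psi,D_t\rangle=\tau\,\mathbb E_n[\xi\chi]+o(\tau\Delta).\tag{14}$$

Condition on the sample. Both $(J_0\Psi)(x_i)$ and $\langle\Psi,T\theta_*\rangle$ are averages of $m/2$ independent terms with bounded variance. Their means are $\chi(x_i)$ and $\mathbb E_n[\xi\chi]$. Hence
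$$\|J_0\Psi\|_n\lesssim\Delta,\qquad\langle\Psi,T\theta_*\rangle=\mathbb E_n[\xi\chi]+O(m^{-1/2}).$$
Since $\|\Psi\|\lesssim1$, Proposition A.7 gives $\|J_k\Psi\|_n\lesssim\sqrt\omega$. Take the inner product of (7) with $\Psi$ and sum over $k$. By (8), Cauchy–Schwarz and Lemma A.4,
$$|\langle\Psi,D_t\rangle-\tau\langle\Psi,T\theta_*\rangle|\lesssim\Delta+\tau\omega+\sqrt{\tau\omega}\,\mathcal R=o(\tau\Delta).$$
This proves (14).

**Step Three: the case $\kappa\ge\delta$.** Let $S$ be the projection onto the first $K$ coordinates, and take $\Psi=\Psi^S$. We have $\|Sx\|^2=(1+\xi)K$, so $\mathbb E_W(\psi^\top x)^2=(1+\xi)/(2\pi)$. The three conditions on $\psi$ hold.

For ReLU, $\mathbb E_W[s_r(x)s_r(z)]=\frac14+\frac1{2\pi}\arcsin\cos(x,z)$. Also $a\arcsin a\asymp a^2$ on $[-1,1]$. Therefore
$$\chi(x)\asymp\mathbb E_{Q_0}\frac{(z^\top x)^2}{\sqrt d\,\|z\|}=\frac{\|Sx\|^2\,\mathbb E_{Q_0}\|z\|}{K\sqrt d}\asymp(1+\xi)\kappa.$$
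In particular, $\|\chi\|_n\lesssim\kappa$, and $\chi=0$ when $\xi=-1$. With probability $1-o(1)$, at least a third of the samples have $\xi=1$, so $\mathbb E_n[\xi\chi]\gtrsim\kappa$. Now (13) and (14) give $\mathbb E_{Q_0}[f_t-h]\gtrsim\tau\kappa\asymp\tau\Delta$.

**Step Four: the case $\delta>\kappa$.** Let $A=\mathbb E_n[\xi(xx^\top-I)]$. It has trace zero, and F1 gives $\|A\|\le C_3\delta$ with high probability. With $G_{ij}=(x_i^\top x_j)^2-d$, we have
$$\|A\|_F^2=\frac1{n^2}\sum_{i,j}\xi_i\xi_jG_{ij},\qquad x_i^\top Ax_i=\frac1n\sum_j\xi_jG_{ij}.$$
Here $G_{ii}=d^2-d$, and $\mathbb EG_{ij}^2\le2d^2$ for $i\ne j$. The signs $\xi_i$ are independent of the inputs. So $\|A\|_F^2$ has mean $(d^2-d)/n$ and standard deviation at most $2d/n$. Thus $\|A\|_F^2\gtrsim d^2/n$ with probability $1-o(1)$. In addition,
$$\mathbb E(x_i^\top Ax_i)^2\le d^4/n^2+2d^2/n.$$

Let $\tilde A=A/(2C_3\delta)$, so that $\|\tilde A\|\le1/2$. Take $\psi(w)=\tilde Aw/\sqrt d$. The three conditions on $\psi$ hold, and $\chi(x)=x^\top\tilde Ax/(\sqrt{2\pi}\,d)$. The bounds above give
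$$\|\chi\|_n^2\lesssim\delta^2+\frac1d\lesssim\Delta^2,\qquad\mathbb E_n[\xi\chi]=\frac{\operatorname{Tr}(A\tilde A)}{\sqrt{2\pi}\,d}\gtrsim\delta.$$
By (14), $\langle\Psi,D_t\rangle\gtrsim\tau\delta$.

Finally, let $S=I\pm\tilde A$. Then $w^\top Sw/d=1+O(d^{-1/2})$ in $L^2$, and
$$\Big\|\frac{Sw}{\sqrt{w^\top Sw}}-\frac{Sw}{\sqrt d}\Big\|\le\|S\|^{1/2}\,\Big|1-\frac{w^\top Sw}d\Big|.$$
Hence $\|\Psi^{I+\tilde A}-\Psi^{I-\tilde A}-\sqrt{2/\pi}\,\Psi\|\lesssim d^{-1/2}$. Since $\|D_t\|\lesssim\tau\Delta$, (13) gives
$$\mathbb E_{\mathcal N(0,I+\tilde A)}[f_t-h]-\mathbb E_{\mathcal N(0,I-\tilde A)}[f_t-h]\gtrsim\tau\delta\asymp\tau\Delta.$$
One of these two Gaussians is the required $Q_0$. ∎
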